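# How Sharp Must the Spike Be? Posterior Concentration Thresholds for the Spike-and-Slab LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior concentration theorem of Ročková and George (2018) for the Spike-and-Slab LASSO requires a spike penalty $\lambda_0$ of order at least $p^2$. We determine how large $\lambda_0$ has to be in Gaussian regression with known variance and $q$ nonzero coefficients. The mixing weight may be fixed or random, provided that it penalizes model size. For every design and every $\lambda_0$ at least five times the slab penalty, the squared prediction radius is bounded by a sparse complexity term, which includes the bias of the slab, plus a multiple of the ridge degrees of freedom at penalty $\lambda_0^2$. The second term is unavoidable for every design and every data set. Under a sparse eigenvalue condition, a suitable slab, $q\log p=o(n)$ and $p\ge n\log^2p$, we obtain necessary and sufficient conditions on $\lambda_0$. The usual $\ell_2$ rate holds for all such designs if and only if $\lambda_0\gtrsim\sqrt{np/q}$. We also find the threshold for $\ell_1$ loss and, when $\|X\|_{\rm op}^2\lesssim p$, the thresholds for prediction, for $\ell_2$ loss and for thresholded posterior draws.

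**Keywords:** Effective degrees of freedom; High-dimensional regression; Log-concavity; Posterior concentration; Spike-and-slab.

## 1 Introduction

We study the regression model

$$Y=X\beta_0+\varepsilon,\qquad \varepsilon\sim N_n(0,I),$$

where the $p\ge3$ columns of $X$ satisfy $\|X_j\|^2=n$ and $\beta_0$ has support $S_0$ of size $q\ge1$. Write $\psi_i(x)=(\lambda_i/2)e^{-\lambda_i|x|}$ with $0<\lambda_1<\lambda_0$. The Spike-and-Slab LASSO (SSL) prior is

$$\beta_j\mid\theta\ \overset{\rm iid}{\sim}\ (1-\theta)\psi_0+\theta\psi_1. \tag{1.1}$$

It is separable when $\theta$ is fixed and non-separable when $\theta$ has a prior.

Ročková and George (2018, Theorems 7 and 8) treat the separable prior under compatibility and eigenvalue conditions. They give the posterior rates $\sqrt{q\log p}$ for prediction, $\sqrt{q\log p/n}$ in $\ell_2$ and $q\sqrt{\log p/n}$ in $\ell_1$. Their argument adapts the analysis of point-mass priors by Castillo, Schmidt-Hieber and van der Vaart (2015), and it assumes $\lambda_0\gtrsim p^2$. Such a spike is so narrow that the inactive coordinates together have no appreciable effect on the likelihood. Their simulations, by contrast, stop at $\lambda_0=100$.

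The general concentration theorems for continuous priors also make the spike negligible through an $\ell_1$ bound. Song and Liang (2023) require all but $p^{-1-u}$ of the mass of each coordinate, for some $u>0$, to lie within order $p^{-1}\sqrt{q\log p/n}$ of zero. For (1.1) this means $\lambda_0\gtrsim p\sqrt{n\log p/q}$. The spike condition of Jiang and Sun (2019) is stronger still. Both papers allow an unknown variance.

The closest work on a wider spike is that of Narisetty and He (2014). They prove selection consistency for a Gaussian spike of variance $o(\|X\|_{\rm op}^{-2})$, with a true model of fixed size and an identifiability condition on the signal. For normal means, where the likelihood factorizes, see Ročková (2018) and Castillo and Mismer (2018). Gao, van der Vaart and Zhou (2020) attain the squared prediction rate $q\log(ep/q)$ with a design-dependent point-mass prior.

Here we keep the effect of the spike on the likelihood and bound it from both sides. Our findings are as follows.

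1. Suppose that $\lambda_0\ge5\lambda_1$ and that the mixing weight satisfies condition (P) below. The squared prediction radius is at most a constant times $r+d(\lambda_0)$. Here $r$ is an explicit sparse complexity and $d(\lambda_0)$ is the ridge degrees of freedom (Theorem 1). The squared radius is never of smaller order than $d(\lambda_0)$ (Theorem 3).
2. When the compatibility number and a sparse eigenvalue are bounded below, the prediction and $\ell_2$ rates of Ročková and George hold as soon as $\lambda_0\gtrsim\sqrt{np/q}$ and $\lambda_0\ge5\lambda_1$. This covers their whole range of slab penalties (Theorems 1 and 2). Non-separable priors are included, and one of them, with $\lambda_1\asymp\sqrt n$, replaces $\log p$ by $\log(ep/q)$.
3. In the regime $q\log p=o(n)$, $p\ge n\log^2p$, and under the design and slab conditions of Corollary 1, our conditions on $\lambda_0$ are also necessary.

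Section 2 represents the prior as a convolution. Section 3 states the upper and lower bounds, and Section 4 discusses them. Proofs are in the appendices.

*Notation.* For vectors, $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the $\ell_1$, $\ell_2$ and maximum norms, and $\|\cdot\|_0$ counts nonzero entries. For sets, $|\cdot|$ is the cardinality. The largest singular value of $X$ is $\|X\|_{\rm op}$.

## 2 The Spike-and-Slab LASSO as a Convolution

### 2.1 A Sparse and a Dense Component

The Laplace distribution is self-decomposable (see Kotz, Kozubowski and Podgórski, 2001). This classical fact has the following consequence for (1.1).

**Lemma 1.** *Put $\theta'=\theta(1-\lambda_1^2/\lambda_0^2)$. Given $\theta$, let the $\xi_j$ be independent, equal to zero with probability $1-\theta'$ and drawn from $\psi_1$ otherwise. Let the $z_j$ be iid from $\psi_0$, independently of $(\theta,\xi)$. Then $\beta=\xi+z$ has the prior (1.1).*

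An SSL vector is therefore exactly a point-mass spike-and-slab vector plus an independent Bayesian LASSO vector. A sparse-plus-dense decomposition also underlies the lava estimator of Chernozhukov, Hansen and Liao (2017).

We write $\Pi(\cdot\mid Y)$ for the posterior of $(\xi,z)$, and hence of $\beta$. We write $\mathbf P$ for the joint law of data generated under $\beta_0$ and one posterior draw, so that $\mathbf P(E)=\mathsf E_{\beta_0}\Pi(E\mid Y)$.

### 2.2 The Mixing Weight

Let $H$ be one of the two functions

$$H(k)=k\log(ep)\qquad\text{or}\qquad H(k)=k\log(ep/k),$$

with $H(0)=0$. Our condition on the law of $\theta$ is that, for some constants $a,A>0$ and all $1\le k\le p$,

$$\binom pk\mathsf E\,\theta^k\le4^{-k}e^{-aH(k)},\qquad \mathsf E\big[\theta^k(1-\theta)^p\big]\ge e^{-AH(k)}. \tag{P}$$

The following examples are verified in Appendix A. None of them uses knowledge of $q$.

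* A fixed $\theta\asymp p^{-u}$ with $u>1$ satisfies (P) with $H(k)=k\log(ep)$ for large $p$. This includes the calibration of Ročková and George.
* The same holds for $\theta\sim\mathcal B(1,p^u)$ with $u>1$.
* Give the value $\theta_m=\{m/(ep)\}^2/8$ probability $8^{-m}\{m/(ep)\}^{2m}$ for $2\le m\le p$, and give $\theta_1$ the remaining mass. Then (P) holds with $H(k)=k\log(ep/k)$.

Posterior draws have no exact zeros. To describe their sparse part, define

$$\delta=\frac2{\lambda_0}\log\frac{(ep)^{A+3}\lambda_0}{\lambda_1},\qquad \beta^\delta_j=\beta_j\,\mathbb I(|\beta_j|>\delta).$$

The count $\|\beta^\delta\|_0$ plays the role of the generalized dimension of Ročková and George.

**Lemma 2.** *Assume (P) and $\lambda_0\ge5\lambda_1$. Then $\Pi(\|z\|_\infty>\delta\mid Y)\le1/p$ for every $Y$. When $\|z\|_\infty\le\delta$, the support of $\beta^\delta$ is contained in that of $\xi$, and $\|\beta^\delta-\xi\|_\infty\le2\delta$.*

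## 3 Asymptotic Considerations

### 3.1 Identifiability

We use the compatibility number of $S_0$ and the smallest sparse singular value,

$$\phi=\inf\left\{\frac{\|Xu\|\sqrt q}{\sqrt n\,|u_{S_0}|}:\ |u_{S_0^c}|\le5|u_{S_0}|,\ u_{S_0}\ne0\right\},\qquad c(s)=\inf_{0<\|u\|_0\le s}\frac{\|Xu\|}{\sqrt n\,\|u\|}.$$

Both are at most one, as is seen by taking random signs on $S_0$ and a coordinate vector, respectively.

The definition of $c(s)$ involves only exactly sparse vectors. The constants (A.6) and (A.7) in the supplement of Ročková and George are instead infima of scale-invariant ratios over vectors of small generalized dimension. Every vector with a unique largest absolute coordinate can be rescaled to have generalized dimension one. Read literally, those constants therefore vanish when $p>n$, and we avoid them.

The effect of the spike is measured by

$$d(\lambda_0)=\operatorname{tr}\big\{X(X'X+\lambda_0^2I)^{-1}X'\big\},\qquad \omega_s=\min\{np/s,\ \|X\|^2_{\rm op}\}.$$

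Since $\operatorname{tr}X'X=np$,

$$\frac{np}{\|X\|_{\rm op}^2+\lambda_0^2}\le d(\lambda_0)\le\frac{np}{\lambda_0^2}. \tag{3.1}$$

### 3.2 Posterior Concentration

Define the sparse complexity

$$r=H(q)+q\log\Big(1+\frac{\sqrt n}{\lambda_1}\Big)+B,\qquad B=\min\left\{\lambda_1|\beta_0|,\ \frac{q\lambda_1^2}{n\phi^2}\Big(1+\frac{\omega_q}{\lambda_0^2}\Big)\right\}. \tag{3.2}$$

The term $B$ accounts for the bias of the slab. Its first form needs no condition on the design, and its second needs no bound on the signal.

**Theorem 1.** *Assume (P) and $\lambda_0\ge5\lambda_1$. There is a constant $M=M(a,A)$ such that, for every $X$ and $\beta_0$, with $\mathbf P$-probability at least $1-8/p$,*

$$H(\|\beta^\delta\|_0)\le Mr\qquad\text{and}\qquad\|X(\beta-\beta_0)\|^2\le Mr+24\,d(\lambda_0).$$

Suppose that $\sqrt n/p\le\lambda_1\le4\sqrt{n\log p}$, as in Ročková and George, and that $\lambda_0^2\gtrsim np/q$. Then $r\lesssim q\log p/\phi^2$ and $d(\lambda_0)\lesssim q$. The squared prediction radius is thus $O(q\log p/\phi^2)$.

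**Theorem 2.** *Assume (P), $\lambda_0\ge5\lambda_1$ and $r\le A'H(q)$. There are constants $K$ and $M$, depending only on $(a,A,A')$, with the following property. Let $s\ge Kq$ be an integer with $c=c(2s)>0$, and put*

$$R_s^2=\frac{H(q)}n\Big(1+\frac{\omega_s}{\lambda_0^2}\Big)+\frac{q\log^2p}{\lambda_0^2}.$$

*Then, with $\mathbf P$-probability at least $1-M/p$,*

$$\|\beta^\delta-\beta_0\|^2\le M\frac{R_s^2}{c^2},\qquad \|\beta-\beta_0\|^2\le M\Big(\frac{R_s^2}{c^2}+\frac p{\lambda_0^2}\Big),$$

$$|\beta-\beta_0|\le\frac Mc\left(\sqrt{\frac{qH(q)}n}+\frac{p+q\log p}{\lambda_0}\right).$$

### 3.3 Lower Bounds

A wide spike causes two kinds of error. The first is posterior spread, which is present whatever the data are.

**Theorem 3.** *There is a universal constant $C$ such that the following holds for every law of $\theta$, all $\lambda_0>\lambda_1>0$, every $X$ and $Y$, every $\beta^*\in\mathbb R^p$ and every $t>0$:*

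$$\Pi\big(\|X(\beta-\beta^*)\|\le t\sqrt{d(\lambda_0)}\ \big|\ Y\big)\le Ct,$$

$$\Pi\Big(\|\beta-\beta^*\|\le\frac{t\sqrt p}{\lambda_0+\sqrt n}\ \Big|\ Y\Big)\le\Pi\Big(|\beta-\beta^*|\le\frac{tp}{\lambda_0+\sqrt n}\ \Big|\ Y\Big)\le4t.$$

In the setting of Theorem 1, the squared prediction radius therefore has exact order $d(\lambda_0)$ whenever $d(\lambda_0)\gtrsim r$.

The second kind of error is masking. Many small coordinates can jointly reproduce the signal, and the posterior then drops the true variables. This accounts for the factor $1+\omega_s/\lambda_0^2$ in Theorem 2.

**Theorem 4.** *Assume (P) and $\lambda_0\ge5\lambda_1$. Fix $A'>0$, and let $p$ exceed a constant depending only on $(a,A,A')$.*

*(a) For every design and every $1\le q\le p$, there is a $\beta_0$ with $q$ nonzero entries such that*

$$\mathbf P\left(\|\beta^\delta-\beta_0\|^2\ge\frac{a}{40}\,\frac{H(q)}n\Big(1+\frac p{\lambda_0(\lambda_0+\sqrt n)}\Big)\right)\ge\frac12.$$

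*(b) Suppose also that $p\ge n\log^2p$, $\sqrt n\le\lambda_0\le\sqrt{np}$ and $\lambda_1\ge\sqrt n\,p^{-A'}$. Let $s$ be an integer with $q\le s\le c_0n/\log p$, where $c_0$ is a small universal constant. There are a design with $c(2s)\ge1/5$ and a $\beta_0$ with $q$ nonzero entries such that*

$$\mathbf P\left(\|\beta-\beta_0\|^2\ge\frac a{2000}\,\frac{H(q)}{n}\,\frac{np}{s\lambda_0^2}\right)\ge\frac12.$$

### 3.4 Calibrating the Spike

Now let $n\to\infty$. Call a sequence of designs *regular* if $c(2s)$ is bounded away from zero for some integers $s$ with $s/q\to\infty$. We say that a loss *attains* a rate if, for some constant $M$, the $\mathbf P$-probability that it exceeds $M$ times the rate tends to zero uniformly over $\beta_0$ with $q$ nonzero entries.

**Corollary 1.** *Assume $q\log p=o(n)$, $p\ge n\log^2p$, condition (P) with fixed constants, $\lambda_0\ge5\lambda_1$, and*

$$\log(1+\sqrt n/\lambda_1)+\lambda_1^2/n\lesssim H(q)/q. \tag{3.3}$$

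*In each row below, the loss attains the rate if and only if the condition on $\lambda_0$ holds.*

| Designs | Loss | Rate | Condition |
|---|---|---|---|
| Any given regular sequence | $\lvert\beta-\beta_0\rvert$ | $\sqrt{qH(q)/n}$ | $\lambda_0\gtrsim p\sqrt{n/(qH(q))}$ |
| All regular sequences (worst case) | $\lVert\beta-\beta_0\rVert$ | $\sqrt{H(q)/n}$ | $\lambda_0\gtrsim\sqrt{np/q}$ |
| Any given regular sequence with $\lVert X\rVert^2_{\rm op}\lesssim p$ | $\lVert\beta-\beta_0\rVert$ | $\sqrt{H(q)/n}$ | $\lambda_0\gtrsim\sqrt{np/H(q)}$ |
| As in row 3 | $\lVert X(\beta-\beta_0)\rVert$ | $\sqrt{H(q)}$ | $\lambda_0\gtrsim\sqrt{np/H(q)}$ |
| As in row 3 | $\lVert\beta^\delta-\beta_0\rVert$ | $\sqrt{H(q)/n}$ | $\lambda_0\gtrsim\sqrt p$ |

Designs with independent random signs satisfy the assumptions of the last three rows with probability tending to one.

For $H(k)=k\log(ep)$, condition (3.3) allows all $\sqrt n/p\le\lambda_1\le4\sqrt{n\log p}$. For $H(k)=k\log(ep/k)$, it allows $\lambda_1\asymp\sqrt n$. In the latter case the $\ell_2$ and prediction rates are the minimax rates for well-conditioned designs (Raskutti, Wainwright and Yu, 2011).

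## 4 Discussion

The SSL posterior can concentrate when the spike is far from a point mass. For prediction and $\ell_2$ loss, the order $\sqrt{np/q}$ is smaller than the requirement of Song and Liang by a factor $\sqrt{p\log p}$. To indicate the scale, take $n=100$, $p=1000$ and $q=6$. The bound $np/\lambda_0^2$ on $d(\lambda_0)$ equals $q\log p$ at $\lambda_0\approx49$, whereas $p^2=10^6$.

The required penalty depends on how the posterior is used. For the designs in the last three rows of Corollary 1, thresholded draws attain the $\ell_2$ rate throughout $\sqrt p\lesssim\lambda_0\ll\sqrt{np/H(q)}$, while the draws themselves do not.

Our results assume Gaussian errors of known variance, and the constants are not optimized. Condition (P) does not cover $\theta\sim\mathcal B(1,p)$. Our $\ell_1$ bound uses a sparse singular value, which is a stronger requirement than the uniform compatibility condition of Castillo et al. (2015). We make no claim about the posterior mode.

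## A Proofs of Section 2

Let $\pi$ be the prior of $\xi$. It gives each support of size $k$ the mass $w_k=\mathsf E[\theta'^k(1-\theta')^{p-k}]$. If $\lambda_0\ge5\lambda_1$, then $24\theta/25\le\theta'\le\theta$. Since $H(k)\ge k$, condition (P) then gives

$$\binom pkw_k\le4^{-k}e^{-aH(k)},\qquad w_k\ge e^{-(A+1)H(k)}\quad(k\ge1),\qquad w_0\ge\frac23. \tag{A.1}$$

### A.1 Proof of Lemma 1

Put $\varrho=\lambda_1^2/\lambda_0^2$. The characteristic functions satisfy

$$\frac{\lambda_1^2}{\lambda_1^2+t^2}=\frac{\lambda_0^2}{\lambda_0^2+t^2}\Big(\varrho+(1-\varrho)\frac{\lambda_1^2}{\lambda_1^2+t^2}\Big).$$

Hence $\psi_1=\varrho\psi_0+(1-\varrho)\psi_0*\psi_1$, and $(1-\theta)\psi_0+\theta\psi_1=(1-\theta')\psi_0+\theta'\psi_0*\psi_1$. ∎

### A.2 Verification of Condition (P)

For fixed $\theta\asymp p^{-u}$, use $\binom pk\theta^k\le(p\theta)^k$ and $(1-\theta)^p\to1$.

For $\theta\sim\mathcal B(1,b)$ with $b=p^u$, we have $\mathsf E\theta^k\le k!/b^k$, so $\binom pk\mathsf E\theta^k\le p^{-(u-1)k}$. Also

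$$\mathsf E[\theta^k(1-\theta)^p]=\frac{b\,k!}{(p+b)\cdots(p+b+k)}\ge\tfrac12(3b)^{-k}.$$

In the third example, separating $m\le k$ from $m>k$ gives $\mathsf E\theta^k\le\frac878^{-k}e^{-2H(k)}$. Since $\binom pk\le e^{H(k)}$, we may take $a=1$. The atom at $\theta_k$ gives $\mathsf E[\theta^k(1-\theta)^p]\ge64^{-k}e^{-4H(k)-k}$, so we may take $A=10$. ∎

### A.3 Proof of Lemma 2

The likelihood depends only on $\beta$. Conditionally on $\beta_j$ and on all $(\xi_i,z_i)$ with $i\ne j$, the law of $(\xi_j,z_j)$ is therefore the same under the prior and the posterior.

If $k$ of the other $\xi_i$ are nonzero, the conditional odds of $\xi_j\ne0$ are

$$\frac{w_{k+1}}{w_k}\cdot\frac{\psi_0*\psi_1(\beta_j)}{\psi_0(\beta_j)}.$$

By Cauchy–Schwarz the sequence $w_k$ is log-convex, so $w_{k+1}/w_k\ge w_1/w_0\ge w_1$. Moreover,

$$\psi_0*\psi_1(x)\ge\psi_1(x)\int\psi_0(t)e^{-\lambda_1|t|}dt\ge\psi_1(x)/2.$$

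If $\xi_j=0$, then $z_j=\beta_j$. The conditional probability of $\{\xi_j=0,\ |z_j|>\delta\}$ is thus at most $2\lambda_0(w_1\lambda_1)^{-1}e^{-\lambda_0\delta/2}$.

Given $\xi_j\ne0$, the conditional density of $z_j$ at $t$ is

$$\frac{\psi_0(t)\psi_1(\beta_j-t)}{\psi_0*\psi_1(\beta_j)}\le2\psi_0(t)e^{\lambda_1|t|}.$$

Its mass on $|t|>\delta$ is at most $4e^{-\lambda_0\delta/2}$. Summing over $j$ and using (A.1),

$$\Pi(\|z\|_\infty>\delta\mid Y)\le\frac{6p\lambda_0}{w_1\lambda_1}e^{-\lambda_0\delta/2}\le\frac{6p}{(ep)^2}\le\frac1p.$$

The remaining statements follow from $\beta=\xi+z$ and $\|\beta^\delta-\beta\|_\infty\le\delta$. ∎

## B Proofs of Section 3

Let $g$ be the standard normal density on $\mathbb R^n$, and let $\Psi(z)=\prod_j\psi_0(z_j)$. Define

$$f(y)=\int g(y-Xz)\Psi(z)\,dz,\qquad Q_y(dz)=\frac{g(y-Xz)\Psi(z)}{f(y)}\,dz,\qquad F=-\log f.$$

We write $Q_y[\cdot]$ for expectation under $Q_y$. The function $F$ is smooth and even. It is convex by Prékopa's theorem, and it tends to infinity at infinity because $f$ is integrable. Differentiation gives

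$$0\preceq\nabla^2F(y)=I-X\operatorname{Cov}_{Q_y}(z)X'\preceq I. \tag{B.1}$$

Throughout, $S$ is the support of $\xi$, $\Delta=\xi-\beta_0$ and $v=X\Delta$. With $L(v)=f(\varepsilon-v)/f(\varepsilon)$, the posterior is

$$\Pi(d\xi,dz\mid Y)=\frac{L(v)\,Q_{\varepsilon-v}(dz)\,\pi(d\xi)}{\int L(v)\,\pi(d\xi)}. \tag{B.2}$$

Thus $\xi$ is fitted under the error density $f$, although the actual errors have density $g$.

### B.1 Proofs of Section 3.2

In this subsection $C$ denotes constants depending only on $(a,A)$, and also on $A'$ in the proof of Theorem 2.

The first lemma shows that the mismatch between $f$ and $g$ does not increase exponential moments. Conditioning on Gaussian scales and then using Harris's inequality is an idea of Eskenazis, Nayar and Tkocz (2018); see also Barthe and Klartag (2020).

**Lemma B.1.** *For $v,\alpha\in\mathbb R^n$ and $b\in\mathbb R^p$ with $\|b\|_\infty<\lambda_0$,*

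$$\mathsf E\Big\{L(v)\,Q_{\varepsilon-v}\big[e^{-\alpha'(\varepsilon-Xz)+b'z}\big]\Big\}\le e^{-\alpha'v+\|\alpha\|^2/2}\prod_j\big(1-b_j^2/\lambda_0^2\big)^{-1}.$$

*In particular, $\mathsf EL(v)\le1$. If $\|b\|_\infty\le\lambda_0/2$, the product is at most $e^{2\|b\|^2/\lambda_0^2}$.*

*Proof.* Put $\rho=g/f$. The function $1/\rho(y)=\int e^{y'Xz-\|Xz\|^2/2}\Psi(z)dz$ is even and log-convex. Hence $\rho$ is even, log-concave and bounded.

The change of variable $e=\varepsilon-Xz$ shows that the left side of the claim equals

$$\exp(-\|v\|^2/2)\ \mathsf E\big[\exp\{(v-\alpha)'e+b'z\}\,\rho(e+Xz)\big],$$

where now $e\sim g$ and $z\sim\Psi$ are independent. Write $z_j\mid\tau_j\sim N(0,\tau_j)$, with independent exponential $\tau_j$ of rate $\lambda_0^2/2$. Let $m(\tau)=\mathsf E[\rho(e+Xz)\mid\tau]$.

Anderson's (1955) inequality states that $\mathsf E\rho(G+x)\le\mathsf E\rho(G)$ for every centered Gaussian vector $G$ and every $x$. Given $\tau$, exponential tilting only shifts the Gaussian vector $(e,z)$. The last display is therefore at most

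$$e^{-\alpha'v+\|\alpha\|^2/2}\ \mathsf E\big[e^{\sum_j\tau_jb_j^2/2}\,m(\tau)\big].$$

Increasing $\tau_j$ adds an independent shift to $e+Xz$. By Anderson's inequality again, $m$ is nonincreasing in each coordinate.

By Harris's (1960) inequality, an increasing and a decreasing function of independent variables are nonpositively correlated. It remains to note that $\mathsf Em(\tau)=\int\rho f=1$ and $\mathsf Ee^{\tau_jb_j^2/2}=(1-b_j^2/\lambda_0^2)^{-1}$. ∎

Next we bound the likelihood ratio over a subspace, with no lower bound on the curvature of $F$. The use of the Borsuk–Ulam theorem is inspired by the waist inequality of Gromov (2003). The bound on the increments is due to Schechtman (2006).

**Lemma B.2.** *For a subspace $V\subset\mathbb R^n$ of dimension $k$, let $Z_V(y)=F(y)-\min_{v\in V}F(y-v)$. Then $\mathsf Ee^{Z_V(\varepsilon)/4}\le e^{C_0k}$ for a universal constant $C_0$.*

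*Proof.* Assume $k\ge1$. We first show that $h=\sqrt{2Z_V}$ is 1-Lipschitz. Let $\hat y$ minimize $F$ over $y+V$, so that $\nabla F(\hat y)\perp V$. The standard inequality for convex functions with 1-Lipschitz gradient (Nesterov, 2004, Theorem 2.1.5) gives

$$\tfrac12\|\nabla F(y)-\nabla F(\hat y)\|^2\le F(y)-F(\hat y)-\nabla F(\hat y)'(y-\hat y)=Z_V(y).$$

For $x\in\mathbb R^n$ and $v\in V$, (B.1) gives

$$F(y+x)\le F(y)+\nabla F(y)'x+\tfrac12\|x\|^2,\qquad F(y+x-v)\ge F(\hat y)+\nabla F(\hat y)'x.$$

Subtracting yields $2Z_V(y+x)\le(h(y)+\|x\|)^2$, which is the Lipschitz property.

Now let $\Gamma$ be an $n\times(k+1)$ standard Gaussian matrix, and let $P_V$ be the projection on $V$. The map $u\mapsto P_V\nabla F(\Gamma u)$ from the unit sphere of $\mathbb R^{k+1}$ to $V$ is continuous and odd. By the Borsuk–Ulam theorem it vanishes at some $u^*$. Convexity then gives $h(\Gamma u^*)=0$. Therefore

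$$\mathsf Eh(\varepsilon)\le\mathsf E\sup_{u,\tilde u}|h(\Gamma u)-h(\Gamma\tilde u)|,$$

where the supremum is over unit vectors.

For fixed unit vectors, $\Gamma(u+\tilde u)$ and $\Gamma(u-\tilde u)$ are independent. Given the first, $h(\Gamma u)-h(\Gamma\tilde u)$ is an odd 1-Lipschitz function of the second. By Gaussian concentration it is sub-Gaussian with variance proxy $\|u-\tilde u\|^2$. Dudley's inequality (Vershynin, 2018, Section 8.1) now bounds $\mathsf Eh(\varepsilon)$ by a universal multiple of $\sqrt{k+1}$.

Finally, $Z_V\le(\mathsf Eh)^2+(h-\mathsf Eh)^2$, and Gaussian concentration gives $\mathsf Ee^{(h-\mathsf Eh)^2/4}\le\sqrt2$. ∎

Let $Z_S=Z_V(\varepsilon)$ for $V=\operatorname{span}\{X\beta_0,\ X_j:j\in S\}$. Then $Z_S\ge0$, and both $L(v)$ and $L(v/2)$ are at most $e^{Z_S}$. Since $\binom pk\le e^{H(k)}$ and $H(k)\ge k$, Lemma B.2 gives

$$\mathsf E\sum_S\exp\{Z_S/4-(C_0+2)H(|S|)-C_0\}\le\sum_{k\ge0}e^{-k}\le2.$$

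With $C_1=4(C_0+2)$, the event

$$\Omega=\{Z_S\le C_1(H(|S|)+r)\text{ for all }S\}$$

therefore has probability at least $1-2e^{-r}$. Note that $e^{-r}\le1/p$.

The next lemma turns likelihood bounds into prediction bounds. Its first part adapts Maurey's (1991) proof of property $(\tau)$.

**Lemma B.3.** *Let $N(y)=Q_y[\|Xz\|^2]$. For every $v\in\mathbb R^n$,*

$$L(v)\,Q_{\varepsilon-v}\big[e^{\|v+Xz\|^2/8}\big]\le L(v/2)^2\,e^{N(\varepsilon)/4}.$$

*Moreover, $N(\varepsilon)\le12\,d(\lambda_0)+4r$ with probability at least $1-e^{-r}$.*

*Proof.* Define

$$g_1(z)=g(\varepsilon-v-Xz)\Psi(z)e^{\|v+Xz\|^2/8},\qquad g_2(z)=g(\varepsilon-Xz)\Psi(z)e^{-\|Xz\|^2/4},$$

and $g_3(z)=g(\varepsilon-v/2-Xz)\Psi(z)$. For all $x,y\in\mathbb R^n$,

$$g(x)g(y)=g\Big(\frac{x+y}2\Big)^2e^{-\|x-y\|^2/4},\qquad \frac{\|x\|^2}8-\frac{\|y\|^2}4\le\frac{\|x-y\|^2}4.$$

Together with the log-concavity of $\Psi$, these give $g_1(z)g_2(\tilde z)\le g_3((z+\tilde z)/2)^2$. The Prékopa–Leindler inequality yields $\int g_1\int g_2\le f(\varepsilon-v/2)^2$. By Jensen's inequality, $\int g_2\ge f(\varepsilon)e^{-N(\varepsilon)/4}$. This proves the first claim.

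For the second, draw $z$ from $Q_\varepsilon$. With $v=0$, both sides of Lemma B.1 equal one at $(\alpha,b)=0$. Comparing second derivatives there gives

$$\mathsf E(\varepsilon-Xz)(\varepsilon-Xz)'\preceq I,\qquad\mathsf Ezz'\preceq2\lambda_0^{-2}I.$$

Let $u$ be a unit left singular vector of $X$ with singular value $\sigma$. Writing $Xz=\varepsilon-(\varepsilon-Xz)$ for the first bound, we obtain

$$\mathsf E(u'Xz)^2\le\min\{4,\ 2\sigma^2/\lambda_0^2\}\le\frac{6\sigma^2}{\sigma^2+\lambda_0^2}.$$

Summing gives $\mathsf EN(\varepsilon)\le6d(\lambda_0)$.

Under $Q_y$, the density of $Xz$ on the column space of $X$ is a unit-variance Gaussian density times a log-concave function. It therefore satisfies the Poincaré inequality with constant one (Brascamp and Lieb, 1976). For a unit vector $u$,

$$|u'\nabla N(y)|=\big|\operatorname{Cov}_{Q_y}(\|Xz\|^2,\ u'Xz)\big|\le2\sqrt{N(y)}.$$

So $\sqrt N$ is 1-Lipschitz, and $\sqrt{N(\varepsilon)}\le\sqrt{6d(\lambda_0)}+\sqrt{2r}$ with probability at least $1-e^{-r}$. ∎

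For a Borel set $E$ of triples $(\varepsilon,\xi,z)$, put

$$\ell_E(\varepsilon,\xi)=L(v)\,Q_{\varepsilon-v}\{z:(\varepsilon,\xi,z)\in E\}.$$

The following lemma reduces posterior bounds to calculations at a single $\xi$. It combines fractional likelihood moments (see Zhang, 2006) with the idea of Castillo et al. (2015) of offsetting the slab penalty through compatibility.

**Lemma B.4.** *Assume (P) and $\lambda_0\ge5\lambda_1$. There is a constant $M_1=M_1(a,A)$ such that:*

*(a) $\mathbf P(H(|S|)>M_1r)\le3e^{-r}$;*

*(b) if $\sup_\xi\mathsf E[\mathbb I_\Omega\,\ell_E^{1/2}]\le e^{-M_1r}$, then $\mathbf P(E)\le3e^{-r}$.*

*Proof. Step 1: the denominator of (B.2).* Restricting to $S=S_0$,

$$\int L\,d\pi\ge w_qe^{-\lambda_1|\beta_0|}\int_{\mathbb R^{S_0}}L(X\Delta)\prod_{j\in S_0}\psi_1(\Delta_j)\,d\Delta.$$

By (B.1), $\log L(v)\ge\nabla F(\varepsilon)'v-\|v\|^2/2$. Apply Jensen's inequality under independent Laplace $\Delta_j$ of rate $\lambda=\lambda_1+\sqrt n$. The logarithm of the last integral is at least

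$$-q\Big(\frac n{\lambda^2}+\log\frac\lambda{\lambda_1}+\frac{\lambda_1}\lambda-1\Big)\ge-q\log\frac\lambda{\lambda_1}.$$

By (A.1) and (3.2), it follows that for every $\varepsilon$,

$$\int L\,d\pi\ge e^{-(A+1)r-\lambda_1|\beta_0|}. \tag{B.3}$$

*Step 2: the slab.* Put $\kappa=a/3$ and $\eta=\min\{1/4,\ \kappa/(2C_1)\}$. We claim that

$$\mathcal I:=e^{\lambda_1|\beta_0|}\int e^{2\kappa H(|S|)}\big\{\mathsf EL(v)^{1-\eta}\big\}^{1-\eta}\pi(d\xi)\le Ce^{CB}. \tag{B.4}$$

By (A.1), $\sum_k\binom pkw_k4^ke^{2\kappa H(k)}\le C$. Since $\mathsf EL^{1-\eta}\le1$, we have $\mathcal I\le Ce^{\lambda_1|\beta_0|}$.

It remains to treat the second entry of the minimum in (3.2), which we call $B_2$. We may assume $\phi>0$. Fix $\xi$. By the definition of $\phi$, for all $u\in\mathbb R^p$,

$$\tfrac54\operatorname{sign}(\Delta_{S_0})'u_{S_0}-\tfrac34|u_{S_0^c}|\le\frac{5\sqrt q}{4\phi\sqrt n}\|Xu\|,$$

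because the left side is negative outside the cone $|u_{S_0^c}|\le5|u_{S_0}|$.

The left side is concave, the right side is convex, and both vanish at zero. By the Hahn–Banach theorem a linear function lies between them. The upper bound shows that it has the form $\alpha_0'Xu$ with $\|\alpha_0\|\le5\sqrt q/(4\phi\sqrt n)$. The lower bound, applied to signed coordinate vectors, gives $\|X'\alpha_0\|_\infty\le5/4$. Using $\phi\le1$, and then taking $u=\Delta$, we obtain

$$\|X'\alpha_0\|^2\le\frac{25\,q\,\omega_q}{16\,n\phi^2},\qquad\alpha_0'v\ge|\beta_0|-|\xi|+\tfrac14|\Delta|.$$

If $\|X'\alpha\|_\infty\le\lambda_0/2$, Hölder's inequality and Lemma B.1 with $b=-X'\alpha$ give

$$\mathsf EL^{1-\eta}\le\big(\mathsf ELe^{-\alpha'\varepsilon}\big)^{1-\eta}\big(\mathsf Ee^{(1-\eta)\alpha'\varepsilon/\eta}\big)^\eta\le\exp\Big\{(1-\eta)\Big(-\alpha'v+\frac{\|\alpha\|^2}{2\eta}+\frac{2\|X'\alpha\|^2}{\lambda_0^2}\Big)\Big\}.$$

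Choose $\alpha=\lambda_1\alpha_0/(1-\eta)^2$, which is allowed because $\lambda_0\ge5\lambda_1$. Then

$$e^{\lambda_1|\beta_0|-\lambda_1|\xi|}\big\{\mathsf EL^{1-\eta}\big\}^{1-\eta}\le e^{CB_2-\lambda_1|\Delta|/4}.$$

The integral of $(\lambda_1/2)^{|S|}e^{-\lambda_1|\Delta|/4}$ over $\xi_S$ is at most $4^{|S|}$. Summing over $S$ proves (B.4).

*Step 3: conclusion.* We have $\ell_E\le L\le e^{Z_S}$ and $1-2\eta\le\eta/2+(1-\eta)^2\le1$. On $\Omega$, therefore,

$$\ell_E\le\ell_E^{\eta/2}L^{(1-\eta)^2}e^{2\eta Z_S}\le\ell_E^{\eta/2}L^{(1-\eta)^2}e^{\kappa H(|S|)+\kappa r}.$$

Insert this bound and (B.3) into (B.2), take expectations, and apply Hölder's inequality with exponents $1/\eta$ and $1/(1-\eta)$. By (B.4),

$$\mathbf P(E)\le2e^{-r}+e^{Cr}\sup_\xi\ e^{-\kappa H(|S|)}\big(\mathsf E[\mathbb I_\Omega\ell_E^{1/2}]\big)^\eta.$$

Since $\mathsf E\ell_E^{1/2}\le1$, both claims follow with $M_1=(C+1)/\min\{\kappa,\eta\}$. ∎

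#### B.1.1 Proof of Theorem 1

The first bound follows from Lemma B.4(a) and Lemma 2. For the second, note that $X(\beta-\beta_0)=v+Xz$ and take

$$E=\big\{\|v+Xz\|^2>Mr+24d(\lambda_0),\ \ H(|S|)\le M_1r,\ \ N(\varepsilon)\le12d(\lambda_0)+4r\big\}.$$

On $\Omega$, Lemma B.3 and Markov's inequality give

$$\ell_E\le\exp\{-Mr/8+2C_1(M_1+1)r+r\}.$$

For large $M$, Lemma B.4(b) yields $\mathbf P(E)\le3e^{-r}$. The total exceptional probability is at most $7e^{-r}+1/p\le8/p$. ∎

#### B.1.2 Proof of Theorem 2

*Step 1: preliminaries.* If $k=xq\le p$ with $x\ge1$, then $H(k)/H(q)\ge x/(1+\log x)\ge\sqrt x/2$. By Lemma B.4(a) and Lemma 2, there is therefore a constant $K$ such that

$$E_0=\{|S\cup S_0|\le Kq,\ \ \|z\|_\infty\le\delta\}$$

has $\mathbf P$-probability at least $1-4/p$.

The assumption on $r$ gives $r\le Cq\log p$ and $\log(\sqrt n/\lambda_1)\le C\log p$. Hence $\Lambda:=\lambda_0\delta\le C\log p+2\log_+(\lambda_0/\sqrt n)$, which implies

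$$q\delta^2+\frac{r\Lambda}{\lambda_0^2}\le CR_s^2. \tag{B.5}$$

*Step 2: the dense component.* We have $e^{\lambda_0|z|/2}\le\prod_j2\cosh(\lambda_0z_j/2)$. Expanding the product and applying Lemma B.1 with $\alpha=0$ gives, for $E=\{|z|>t\}$,

$$\mathsf E\ell_E\le(8/3)^pe^{-\lambda_0t/2}.$$

For $|x|\le\Lambda$, the inequalities $e^y\le1+ye^y$ and $x^2\le4e^{3|x|/8}$ give

$$e^{x^2/(8\Lambda)}\le1+\frac{x^2e^{|x|/8}}{8\Lambda}\le1+\frac{\cosh(x/2)}\Lambda.$$

Apply this with $x=\lambda_0z_j$, multiply over $j$ and expand again. For $E=\{\|z\|^2>t,\ \|z\|_\infty\le\delta\}$, Lemma B.1 gives

$$\mathsf E\ell_E\le\exp\Big(\frac{4p}{3\Lambda}-\frac{\lambda_0^2t}{8\Lambda}\Big).$$

Now use $\mathsf E\ell_E^{1/2}\le(\mathsf E\ell_E)^{1/2}$ and Lemma B.4(b). Outside a set of probability $C/p$,

$$|z|\le C\,\frac{p+r}{\lambda_0},\qquad\|z\|^2\le C\,\frac{p+r\Lambda}{\lambda_0^2}. \tag{B.6}$$

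*Step 3: a linear test.* We use Maurey's sampling argument, as in the transfer principle of Oliveira (2016). Let $\|\Delta\|_0\le s$ and $0\ne u\in\mathbb R^p$. Consider the random vector that equals $|u|\operatorname{sign}(u_j)$ times the $j$th coordinate vector with probability $|u_j|/|u|$. Let $\tilde u$ be the average of $s$ independent copies.

Then $\mathsf E\tilde u=u$ and $\Delta-\tilde u$ is $2s$-sparse, so

$$nc^2\|\Delta-u\|^2\le\mathsf E\|X(\Delta-\tilde u)\|^2\le\|X(\Delta-u)\|^2+n|u|^2/s.$$

Consequently, for all $u$,

$$c\sqrt n\,\|\Delta-u\|\le\|X(\Delta-u)\|+\sqrt{n/s}\,|u|. \tag{B.7}$$

Fix $\xi$ such that $J=S\cup S_0$ has at most $Kq\le s$ elements. Since $\|\Delta\|\le\|\Delta-u\|+\|u_J\|$, (B.7) gives

$$c\sqrt n\,\|\Delta\|\le\inf_u\ \max_{\alpha,b,\tilde b}\ \{\alpha'X\Delta+(b+\tilde b-X'\alpha)'u\}.$$

The maximum is over $\|\alpha\|\le1$, $\|b\|_\infty\le\sqrt{n/s}$, and $\tilde b$ supported on $J$ with $\|\tilde b\|\le c\sqrt n$. This set is compact and convex. By the minimax theorem it contains a triple with

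$$X'\alpha=b+\tilde b,\qquad\alpha'v\ge c\sqrt n\,\|\Delta\|.$$

We have both $\|b\|^2\le np/s$ and $\|b\|\le\|X\|_{\rm op}+\sqrt n\le2\|X\|_{\rm op}$. Thus $\|b\|^2\le4\omega_s$.

*Step 4: the sparse component.* Put

$$\sigma^2=1+\frac{\omega_s+nr/s}{\lambda_0^2},\qquad t=\frac{\sqrt r}{2\sigma},\qquad E=E_0\cap\Big\{\|\Delta\|>\delta\sqrt{Kq}+\frac{M_2\sigma\sqrt r}{c\sqrt n}\Big\}.$$

Then $\|tb\|_\infty\le\lambda_0/2$. We have $\alpha'\varepsilon=\alpha'(\varepsilon-Xz)+b'z+\tilde b'z$, and $|\tilde b'z|\le c\sqrt n\,\delta\sqrt{Kq}$ on $E_0$. By Cauchy–Schwarz and Lemma B.1, applied to $(t\alpha,-tb)$,

$$\big(\mathsf E\ell_E^{1/2}\big)^2\le e^{t^2/2}\,\mathsf E\big[\ell_Ee^{-t\alpha'\varepsilon}\big]\le\exp\Big\{-tc\sqrt n\big(\|\Delta\|-\delta\sqrt{Kq}\big)+t^2+\frac{8t^2\omega_s}{\lambda_0^2}\Big\}.$$

If $\xi$ violates the constraints defining $E$, then $\ell_E=0$. Otherwise the exponent is at most $-M_2r/2+2r$. For large $M_2$, Lemma B.4(b) gives $\mathbf P(E)\le3/p$.

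Since $r^2/s\le Cq\log^2p$, we have $\sigma^2r/n\le CR_s^2$. With (B.5), this shows that $\|\Delta\|\le CR_s/c$ outside a set of probability $C/p$.

*Step 5: conclusion.* On $E_0$,

$$\|\beta^\delta-\beta_0\|\le\|\Delta\|+2\delta\sqrt{Kq},\qquad\|\beta-\beta_0\|\le\|\Delta\|+\|z\|,\qquad|\beta-\beta_0|\le\sqrt{Kq}\,\|\Delta\|+|z|.$$

The two $\ell_2$ bounds follow from (B.5) and (B.6). For the $\ell_1$ bound, $\omega_s\le np/q$ gives

$$\sqrt q\,R_s\le\sqrt{\frac{qH(q)}n}+\frac{\sqrt{pH(q)}+q\log p}{\lambda_0},$$

and $\sqrt{pH(q)}\le p+q\log p$. ∎

### B.2 Proofs of Section 3.3

Put $\mu=\lambda_0(\lambda_0+\sqrt n)$. The next lemma applies the Cramér–Rao inequality to $Q_y$.

**Lemma B.5.** *For every $y$, the following hold under $Q_y$:*

*(a) the marginal density $p_j$ of $z_j$ is at most $(\lambda_0+\sqrt n)/2$;*

*(b) $\operatorname{Cov}(z)\succeq(X'X+\mu I)^{-1}$;*

*(c) $\operatorname{tr}\operatorname{Cov}(Xz)\ge d(\lambda_0)/24$.*

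*Proof.* The negative gradient of the log density is $T=X'(Xz-y)+\lambda_0\operatorname{sign}(z)$. The density is locally Lipschitz and decays exponentially, so integration by parts gives

$$Q_y[T]=0,\qquad Q_y[Tz']=I,\qquad Q_y[T_i\operatorname{sign}(z_j-x)]=2p_j(x)\,\mathbb I(i=j).$$

Hence $Q_y[TT']=X'X+D$, where $D$ is diagonal with $D_j=2\lambda_0p_j(0)>0$. By Cauchy–Schwarz,

$$\operatorname{Cov}(z)\succeq\Sigma:=(X'X+D)^{-1},\qquad2p_j(x)\le\sqrt{n+D_j}.$$

At $x=0$ the second inequality reads $D_j^2\le\lambda_0^2(n+D_j)$, so $D_j\le\mu$. Since $n+\mu\le(\lambda_0+\sqrt n)^2$, this proves (a) and (b).

For (c), let

$$d_*=\operatorname{tr}X\Sigma X'=\sum_j(1-D_j\Sigma_{jj}).$$

Every summand is nonnegative, because $\Sigma\preceq D^{-1}$. Each $p_j$ is log-concave. A log-concave density on the line is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). Thus $D_j^2\Sigma_{jj}\le D_j^2\operatorname{Var}(z_j)\le4\lambda_0^2$.

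Each index with $D_j>8\lambda_0^2$ therefore contributes at least $1/2$ to $d_*$, and there are at most $2d_*$ such indices. Lower these $D_j$ to $8\lambda_0^2$. This changes $X\Sigma X'$ by a matrix of rank at most $2d_*$ with eigenvalues in $[0,1]$. Hence

$$3d_*\ge\operatorname{tr}X(X'X+8\lambda_0^2I)^{-1}X'\ge d(\lambda_0)/8.\qquad∎$$

#### B.2.1 Proof of Theorem 3

Condition on $\xi$, so that $z\sim Q_{Y-X\xi}$. This law is log-concave. By Lemma B.5(c), the quadratic polynomial $P(z)=\|X(\xi+z-\beta^*)\|^2$ has mean at least $d(\lambda_0)/24$.

Carbery and Wright (2001, Theorem 8) show that $\Pr(|P|\le t^2\mathsf E|P|)\le Ct$ for every nonzero quadratic polynomial under a log-concave density. This gives the first bound.

By Lemma B.5(a), each event $|\beta_j-\beta_j^*|\le2t/(\lambda_0+\sqrt n)$ has probability at most $2t$. If $|\beta-\beta^*|\le tp/(\lambda_0+\sqrt n)$, at least $p/2$ of these events occur. By Markov's inequality this has probability at most $4t$. The $\ell_2$ bound follows from $|u|\le\sqrt p\,\|u\|$. Averaging over $\xi$ completes the proof. ∎

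#### B.2.2 Proof of Theorem 4

Let $W=X'(I+XX'/\mu)^{-1}X$. Suppose that

$$\beta_0'W\beta_0=\min_u\{\|X(\beta_0-u)\|^2+\mu\|u\|^2\}\le aH(q)/20. \tag{B.8}$$

We first show that, for large $p$,

$$\mathbf P(|S|<q/2,\ \ \|z\|_\infty\le\delta)\ge1/2. \tag{B.9}$$

By (B.1) and Lemma B.5(b), $\nabla^2F\preceq(I+XX'/\mu)^{-1}$ everywhere. Let $G=F(\varepsilon+X\beta_0)-F(\varepsilon)$. Since $\nabla F$ is odd, Taylor's formula gives $\mathsf EG\le aH(q)/40$. By Lemma B.1, $\mathsf EG_-\le\mathsf Ee^{-G}\le1$. Hence $\mathsf EG_+\le1+aH(q)/40$.

The atom $\xi=0$ contributes $w_0e^{-G}$ to the denominator of (B.2). By (A.1), $\pi(|S|\ge q/2)\le e^{-aH(q)/2}$. Split according to whether $G>aH(q)/4$, and use Markov's inequality and $\mathsf EL\le1$. This gives

$$\mathbf P(|S|\ge q/2)\le\frac1{10}+\frac4{aH(q)}+\frac32e^{-aH(q)/4}.$$

Since $H(q)\ge\log(ep)$, this bound and Lemma 2 prove (B.9).

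*Part (a).* The $n$ eigenvalues of $XX'$ have mean $p$. By concavity, $\operatorname{tr}W\le np/(1+p/\mu)$.

Draw $\beta_0$ with a uniformly random support of size $q$, independent random signs and equal magnitudes. The mean of $\beta_0'W\beta_0$ is $\|\beta_0\|^2\operatorname{tr}W/p$. So some such vector satisfies (B.8) with

$$\|\beta_0\|^2=\frac{aH(q)}{20n}\Big(1+\frac p\mu\Big).$$

On the event in (B.9), $\beta^\delta$ vanishes on more than half of $S_0$. Thus $\|\beta^\delta-\beta_0\|^2\ge\|\beta_0\|^2/2$.

*Part (b).* Let $e_1,\dots,e_q$ be the first coordinate vectors of $\mathbb R^n$, and put $\bar e=q^{-1/2}\sum_{j\le q}e_j$. For small $c_0$, there are unit vectors $o_{q+1},\dots,o_p$, orthogonal to $e_1,\dots,e_q$, such that

$$\Big\|\sum_jt_jo_j\Big\|\ge\|t\|/2\quad\text{whenever }\|t\|_0\le2s.$$

This follows from the restricted isometry property of random sign matrices (Baraniuk et al., 2008, Theorem 5.2). Changing the signs of the $o_j$ preserves this property. By averaging over signs we may also assume $\|\sum_jo_j\|^2\le p-q$.

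With $\zeta=(2s)^{-1/2}$, set

$$X_j=\sqrt n\,e_j\quad(j\le q),\qquad X_j=\sqrt n\big(\zeta\bar e+\sqrt{1-\zeta^2}\,o_j\big)\quad(j>q).$$

Let $(x,t)\in\mathbb R^q\times\mathbb R^{p-q}$ be $2s$-sparse, and put $y=\|X(x,t)\|/\sqrt n$. The component orthogonal to $e_1,\dots,e_q$ gives $\|t\|\le2\sqrt2\,y$. The other component gives $\|x\|\le y+\zeta|t|\le y+\|t\|$. Hence $\|(x,t)\|\le5y$, that is, $c(2s)\ge1/5$.

Let $\beta_0$ equal $m>0$ on $\{1,\dots,q\}$ and zero elsewhere. Let $u_j=\|\beta_0\|/\{\zeta(p-q)\}$ for $j>q$, and $u_j=0$ otherwise. The components of $Xu$ and $X\beta_0$ along $\bar e$ agree, so $\|X(\beta_0-u)\|^2\le n\|u\|^2$. Since $q\le p/2$ and $n+\mu\le3\lambda_0^2$,

$$\beta_0'W\beta_0\le(n+\mu)\|u\|^2\le12\lambda_0^2s\|\beta_0\|^2/p.$$

So (B.8) holds with $\|\beta_0\|^2=aH(q)p/(240s\lambda_0^2)$.

For this choice, $m^2\ge a\log^3p/(240c_0\lambda_0^2)$. The assumptions on $\lambda_0$ and $\lambda_1$ give $\delta\le C\log p/\lambda_0$, with $C$ depending only on $(A,A')$. Hence $m\ge2\delta$ for large $p$.

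On the event in (B.9), more than $q/2$ indices in $S_0$ have $\xi_j=0$, and so $|\beta_j|\le\delta$. Therefore $\|\beta-\beta_0\|^2\ge\|\beta_0\|^2/8$. ∎

### B.3 Proof of Corollary 1

*Sufficiency.* Let $x$ satisfy $|x_{S_0^c}|\le5|x_{S_0}|$. Apply (B.7) with $\Delta=x_{S_0}$ and $u=-x_{S_0^c}$. This gives $\phi\ge c(2s)-5\sqrt{q/s}$. For regular designs, $\phi$ is thus eventually bounded below, uniformly in $S_0$.

Since $H(q)=o(n)$ and $n\le p$, the condition in each row implies $\lambda_0^2\gtrsim\omega_q\ge\omega_s$ and $\lambda_0^2\gtrsim p\ge n\log^2p$. With (3.3), we get $r\lesssim H(q)$ and $R_s^2\lesssim H(q)/n$. Theorems 1 and 2 and the upper bound in (3.1) now give the stated rates.

*Necessity.* In rows 1 and 3, Theorem 3 shows that $\lambda_0+\sqrt n$ must be at least of the stated order. That order is much larger than $\sqrt n$, so the same is true of $\lambda_0$.

In row 4, Theorem 3 and (3.1) force $np/(p+\lambda_0^2)\lesssim H(q)$. Since $H(q)=o(n)$, this gives $\lambda_0^2\gtrsim np/H(q)$.

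In row 5, Theorem 4(a) forces $\lambda_0(\lambda_0+\sqrt n)\gtrsim p$. Since $p\ge n$, this gives $\lambda_0\gtrsim\sqrt p$.

For row 2, note that regular sequences exist because $q\log p=o(n)$. Suppose that $\lambda_0^2=o(np/q)$ along a subsequence. If $\lambda_0<\sqrt n$ infinitely often along it, Theorem 3 excludes the rate for every design.

Otherwise choose $s$ with $s/q\to\infty$, $s\log p=o(n)$ and $s\lambda_0^2=o(np)$ along the subsequence. Condition (3.3) gives $\lambda_1\ge\sqrt n\,p^{-A'}$ for some fixed $A'$. Theorem 4(b) then provides regular designs for which the squared $\ell_2$ error exceeds $H(q)/n$ by a diverging factor, with probability at least $1/2$. ∎
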